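# The Curse of Dimension in Bayesian Inference on Point Processes with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether Bayesian inference on a Poisson process with intensity $\rho\varphi(g)$, where $g$ is a Gaussian Process of bounded variance, must have a cost exponential in the input dimension $d$. We consider smooth increasing links $\varphi$ that are convex and log-concave and have a Lipschitz logarithm. If $\varphi$ grows polynomially, as softplus does, then posterior sampling and approximation of the evidence take a number of operations polynomial in the data size $n$, in $\rho$ and in the inverse accuracy, for every data set, kernel and domain. For the exponential link the same holds with high probability when the data come from the model. For arbitrary data, with the exponential link and a squared exponential kernel on $[0,1]^d$ with any fixed amplitude and length scale, both tasks are NP-hard under randomised reductions. They admit no $2^{o(d)}\mathrm{poly}(n)$ algorithm under the randomised Exponential Time Hypothesis (ETH). When the length scale is part of the input, this bound extends under randomised Gap-ETH to every link in our class that outgrows all polynomials. In that setting the evidence for the exponential link also remains hard on samples from densities within 1% of uniform.

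## 1 INTRODUCTION

The likelihood of a Poisson process depends on the intensity through its values at the data and its integral over the domain. Kom Samo & Roberts (2015) used this to build a method that is linear in the number of data points. They objected that gridding and thinning scale exponentially with the input dimension, yet advised against their own method in high dimension because it relies on product quadrature. They also argued for the exponential link on grounds of accuracy.

We show that the dimension and the link are tied together. For links of polynomial growth, random inducing points remove the dependence on the dimension. For the exponential link, no algorithm removes it on all data sets, under standard complexity hypotheses. Every posterior we consider is strongly log-concave, so the hardness comes from the integral and not from multimodality.

## 2 RELATED WORK

Log-Gaussian Cox processes (Møller et al., 1998) are usually fitted on a grid or mesh, and Simpson et al. (2016) prove convergence of the posterior under mesh refinement. Adams et al. (2009) avoid the integral by thinning with a sigmoid link, and Lloyd et al. (2015) obtain a closed-form variational bound with a square link. Coeurjolly et al. (2017) factor the log-Gaussian evidence into an explicit term and an expectation, and ask whether the latter is easier to approximate. We know of no earlier hardness theorem for the log-Gaussian Cox process, and of no earlier guarantee for its full posterior that is polynomial in both $n$ and $d$.

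Random quadrature points are an established device (Waagepetersen, 2008; Donner & Opper, 2018). Lie et al. (2018) give general bounds for randomised likelihoods, with constants that involve the evidence. Controlling a posterior approximation through a Fisher distance is an idea we take from Huggins et al. (2018). Chen et al. (2026) sample finite-dimensional log-concave laws from stochastic gradients. That convex, log-concave links give a concave log-likelihood is due to Paninski (2004).

In exponential families it is hard to recover parameters from moments (Bresler et al., 2014; Montanari, 2015) and to evaluate the likelihood at adversarial parameters (Pabbaraju et al., 2023). Our setting differs in two ways. The algorithm sees the sample itself, and the adversary does not choose the function to be integrated, because the posterior does. Our main reduction borrows the idea of hiding a computation from local inspection by secret sharing (Dwork et al., 1992; Ishai et al., 2003), and implements it with the parity constraints of Tseitin (1968).

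## 3 MODEL

### 3.1 Setup

Let $(\mathcal S,\mu)$ be a probability space. Let $K(s,s')=\sum_j e_j(s)e_j(s')$ with measurable $e_j$ and $K(s,s)\le\sigma^2$. Every continuous covariance kernel on a subset of $\mathbb R^d$ has such an expansion. The prior is $g=\sum_j\xi_je_j$ with independent standard normal $\xi_j$, and $\|\cdot\|$ denotes the norm of its reproducing kernel Hilbert space $\mathcal H$.

The intensity with respect to $\mu$ is $\lambda=\rho\varphi(g)$, with $\rho\ge1$. For data $s_1,\dots,s_n$, the likelihood and the evidence are
$$L(g)=e^{-I}\prod_{i=1}^n\lambda(s_i),\qquad I=\int\lambda\,d\mu,\qquad Z=\mathrm E\,L(g),$$
and $\Pi$ denotes the posterior. Taking $\varphi=\exp$ and $\rho=n$ gives the functional prior from which Kom Samo & Roberts derive their finite-dimensional model. Our results concern the functional prior.

We call a positive $C^2$ link **admissible** if $\varphi$ is convex, $\psi=\log\varphi$ is concave, and $0<\psi'\le b$ for some constant $b$. It follows that
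$$\varphi'\le b\varphi,\qquad 0\le\varphi''\le b^2\varphi,\qquad 0\le-\psi''\le b^2. \tag{1}$$
Examples are $e^u$, the softplus $\log(1+e^u)$, and its powers of order at least one.

All links below are admissible. The link and $\sigma>0$ are fixed. Constants $C,c>0$ may depend on them, but not on the dimension or the data.

### 3.2 Tractability discussion

We study two tasks.

* **Sampling with accuracy $\varepsilon$.** Given $m$ test points, return a vector whose law is within total variation $\varepsilon$ of the posterior law of $g$ at those points.
* **Evidence with accuracy $\varepsilon$.** With probability at least $2/3$, return a number within $\varepsilon$ of $\log Z$.

As is usual in log-concave sampling, upper bounds count real arithmetic operations and oracle calls. The calls are random draws, including draws from $\mu$, and evaluations of $K$, $\varphi$ and $\varphi'$. Lower bounds concern ordinary randomised algorithms. There, data coordinates have $O(\log(nd))$ bits, $\psi$ is assumed computable in polynomial time, and a sampler may round its output to integers.

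A *formula of size $N$* is a 3-CNF with $N$ variables and at most $N$ clauses, in which each variable occurs a bounded number of times. It is *$\theta$-unsatisfiable* if every assignment violates at least $\theta N$ clauses. Let $\mathrm{SAT}_\theta$ be the problem of telling satisfiable formulas from $\theta$-unsatisfiable ones.

* $\mathrm{SAT}_\theta$ is NP-hard for $\theta=1/N$, and also for some constant $\theta>0$ (Arora et al., 1998).
* **Randomised ETH** implies that $\mathrm{SAT}_{1/N}$ has no randomised $2^{o(N)}$ algorithm.
* **Randomised Gap-ETH** (Dinur, 2016; Manurangsi & Raghavendra, 2017) implies the same for some constant $\theta>0$.

These forms follow from the usual ones by sparsification (Impagliazzo et al., 2001) and degree reduction (Papadimitriou & Yannakakis, 1991).

### 3.3 Random inducing points

Draw $z_1,\dots,z_k$ independently from $\mu$ and replace $I$ by $\hat I=\frac1k\sum_j\lambda(z_j)$, leaving the prior unchanged. Write $\hat\Pi$ and $\hat Z$ for the resulting posterior and evidence, and put
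$$V=\mathrm E_\Pi\int\lambda^2\,d\mu .$$

**Proposition.** *For every data set,*
$$\mathrm E_z\,\mathrm{KL}(\Pi\,\|\,\hat\Pi)\le\frac{\sigma^2\rho^2}{2k}\,\mathrm E_\Pi\!\int\varphi'(g)^2d\mu\le\frac{b^2\sigma^2V}{2k},$$
$$\mathrm E_z\,|\log\hat Z-\log Z|\le\frac{b^2\sigma^2V}{2k}+\sqrt{V/k}.$$

The divergence is between laws of the whole process. For softplus the first bound is at most $\sigma^2\rho^2/(2k)$, whatever the data. The proof, given in Appendix A, applies the logarithmic Sobolev inequality to $\hat\Pi$. The error is then an expectation under $\Pi$, which does not depend on the inducing points, so it reduces to a Monte Carlo variance.

## 4 INFERENCE

The likelihood of $\hat\Pi$ involves finitely many values of $g$. We factor the covariance matrix of the data, inducing and test points as $RR^{T}$ and write these values as $Rv$. The posterior of $v$ is strongly log-concave, and we pass it to a standard sampler or integrator.

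**Theorem 1.** *For every domain and every kernel with $K(s,s)\le\sigma^2$, the following hold.*

*(a) If $\varphi(u)=O(u^q)$ as $u\to\infty$ for some $q$, then both tasks can be solved with accuracy $\varepsilon$, for every data set, in $\mathrm{poly}(n,\rho,m,1/\varepsilon)$ operations.*

*(b) For every admissible link, including the exponential, suppose the data are drawn from the model. Then, outside a set of data of probability at most $\alpha$, both tasks can be solved with accuracy $\varepsilon$ in $\mathrm{poly}(n,\rho,m,1/\varepsilon,1/\alpha)$ operations.*

*The polynomials depend only on $\varphi$ and $\sigma$.*

In both cases the main step is a polynomial bound on $V$ (Appendix A).

## 5 HARD DATA SETS

In this section $\mathcal S=[0,1]^d$, $\mu$ is Lebesgue measure, $\rho=n$, and
$$K(s,s')=\sigma^2\exp\big(-|s-s'|^2/(2\ell^2)\big).$$

### 5.1 Links of fast growth

**Theorem 2.** *There is $c>0$ such that the following hold both for evidence with accuracy $cnd$ and for sampling at the data points with accuracy $1/4$.*

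*(a) Let $\varphi=\exp$. Prescribe any polynomial-time computable length scale $\ell(d)$ lying in $[1/d,d]$ for large $d$, for instance a constant or $\sqrt d$. There is no $\mathrm{poly}(n,d)$ algorithm unless $\mathrm{NP}=\mathrm{RP}$. There is no $2^{o(d)}\mathrm{poly}(n)$ algorithm unless randomised ETH fails.*

*(b) Let $\varphi$ be admissible with $\log\varphi(u)/\log u\to\infty$, and let $\ell\in[1,n]$ be part of the input. There is no $2^{o(d)}\mathrm{poly}(n)$ algorithm unless randomised Gap-ETH fails.*

We draw the data near a set $F$ of easy solutions of a system of local constraints. If a given formula is unsatisfiable, there are no other solutions, and the posterior intensity is high at the data. If the formula is satisfiable, the full solution set is exponentially larger but has the same low-order moments as $F$. At our sample size the kernel cannot separate the two sets. The posterior must then spread its mass, and the intensity at the data drops by a factor exponential in $d$. The proof is in Appendices B and C.

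### 5.2 Nearly homogeneous data

The data in Theorem 2 are strongly clustered. For the evidence, clustering is not needed.

**Theorem 3.** *Let $\varphi=\exp$ and let $\ell\in[1,n]$ be part of the input. Unless $\mathrm{NP}=\mathrm{RP}$, no $\mathrm{poly}(n,d)$ algorithm has the following property: for every density with values in $[0.99,1.01]$, given $n$ independent draws from it, the algorithm returns $\log Z$ to within $\sqrt n$, with probability at least $2/3$ over the data and its own randomness.*

Here the log-density agrees with a polynomial on almost all of the cube. That polynomial has a dominant hidden peak precisely when the formula is satisfiable, and the peak prevents the model from fitting the data. The proof is in Appendix D.

## 6 DISCUSSION

**Choice of link**

Consider admissible links for which $\log\varphi(u)/\log u$ has a limit. Theorems 1(a) and 2(b) divide them according to whether that limit is finite. In particular, under the stated hypotheses, softplus and the exponential have different worst-case complexity, although both give log-concave posteriors. Theorem 2(a) also shows that the expectation isolated by Coeurjolly et al. (2017) is hard to approximate in high dimension, since the other factor is explicit.

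**Role of the data**

Theorem 1(b) assumes that the prior is correct. Theorem 3 shows that, for the evidence, this assumption cannot be replaced by bounds on the true intensity.

**Limits of the results**

The polynomials in Theorem 1 are not optimised and are far from linear in $n$. The lower bounds need $d$ to grow, so they say nothing against methods for temporal or planar data. They do not cover priors on the hyper-parameters. The sigmoid and square links are not admissible and are not treated.

## 7 SUMMARY

For admissible links of polynomial growth, random inducing points give posterior samples and the evidence with a number of operations that does not depend on the input dimension. The exponential link shares this property on data drawn from the model. On arbitrary data, assuming randomised ETH, its exponential dependence on the dimension cannot be avoided by any algorithm that is polynomial in $n$.

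## Appendix

### A. Proof of the Proposition and of Theorem 1

**Proof of the Proposition.** Put $\Delta=I-\hat I$. Then
$$\mathrm{KL}(\Pi\|\hat\Pi)=\log(\hat Z/Z)-\mathrm E_\Pi\Delta. \tag{2}$$

Suppose first that $K$ has finitely many features, collected in a vector $e(s)$ with $|e(s)|\le\sigma$. In the coordinates $\xi$, the negative log-density of $\hat\Pi$ has Hessian at least the identity. The inequality of Bakry & Émery (1985) therefore gives
$$\mathrm{KL}(\Pi\|\hat\Pi)\le\tfrac12\mathrm E_\Pi\Big|\nabla\log\frac{d\Pi}{d\hat\Pi}\Big|^2=\tfrac12\mathrm E_\Pi|\nabla\Delta|^2 .$$
For fixed $\xi$, the vector $-\nabla\Delta$ is the centred average of the $k$ independent vectors $\rho\varphi'(g(z_j))e(z_j)$. Hence
$$\mathrm E_z|\nabla\Delta|^2\le \frac{\rho^2\sigma^2}{k}\int\varphi'(g)^2d\mu .$$
Fubini's theorem and (1) give the first claim.

For general $K$, truncate the series for $g$. By (1), $\varphi(g(s))$ and $\varphi'(g(s))$ converge in every $L^p$ of the prior as the truncation is lifted, with bounds uniform in $s$. So $I$, $\hat I$ and both likelihoods converge in every $L^p$. The right side of (2) thus converges for each fixed $z$, and the upper bound converges too. Fatou's lemma gives the first claim.

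The second claim follows from (2) and $\mathrm E_z|\mathrm E_\Pi\Delta|\le(\mathrm E_\Pi\mathrm E_z\Delta^2)^{1/2}\le\sqrt{V/k}$. ∎

**Proof of Theorem 1.** Let $L_0=\prod_i\big(\varphi(g(s_i))/\varphi(0)\big)$, so that $|\log L_0|\le b\sum_i|g(s_i)|$. Gaussian moment bounds give $\mathrm EL_0^2\le2e^{2b^2\sigma^2n^2}$. By Jensen's inequality, $\mathrm E[L_0e^{-I}]$ and $\mathrm E[L_0e^{-\hat I}]$ are at least $e^{-b\sigma n-C\rho}$. With $\Lambda=C(1+n^2+\rho)$ we obtain
$$(\mathrm EL_0^2)^{1/2}\le e^{\Lambda}\min\big(\mathrm E[L_0e^{-I}],\ \mathrm E[L_0e^{-\hat I}]\big). \tag{3}$$

*Bounding $V$.* In case (a), let $w$ be the density of $\Pi$ with respect to the prior. It has $L^1$ norm one and, by (3), $L^2$ norm at most $e^\Lambda$. By interpolation, its norm in the exponent conjugate to $2\Lambda$ is at most $e$. Hölder's inequality gives
$$\mathrm E_\Pi\varphi(g(s))^2\le e\,\big(\mathrm E\,\varphi(g(s))^{4\Lambda}\big)^{1/(2\Lambda)}\le C\Lambda^q .$$
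So $V\le V_0:=C\rho^2\Lambda^q$.

In case (b), averaging the posterior over the data returns the prior. The mean of $V$ is therefore $\mathrm E\int\lambda^2d\mu\le C\rho^2$. So $V\le V_0:=C\rho^2/\alpha$ with probability at least $1-\alpha$.

In both cases take $\varepsilon\le1$ and $k=\lceil CV_0/\varepsilon^2\rceil$. By the Proposition and Pinsker's inequality, $\mathrm E_z\hat\Pi$ is within $\varepsilon/3$ of $\Pi$ in total variation. By Markov's inequality, $|\log(\hat Z/Z)|\le\varepsilon/3$ with probability at least $0.99$.

*The finite problem.* Let $\tau=\Lambda+\log(3/\varepsilon)$. Inside $\hat I$, replace $\varphi$ by its tangent line beyond the point where $\rho\varphi/k=\tau$, and call the result $\tilde I$. Then $0\le e^{-\tilde I}-e^{-\hat I}\le e^{-\tau}$. By (3), this changes $\hat\Pi$ in total variation, and $\log\hat Z$, by at most $\varepsilon/3$.

The rows of $R$ have norm at most $\sigma$. By (1), the resulting potential $U(v)$ is 1-strongly convex, its gradient has Lipschitz constant at most $1+b^2\sigma^2(n+k\tau)$, and $|\nabla U(0)|\le C(n+\rho)$.

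For such a potential one can sample within total variation $\varepsilon/3$ (Dalalyan, 2017), and compute $\log\int e^{-U}$ within $\varepsilon/3$ with probability $3/4$ (Ge et al., 2020). The cost, including an initial gradient descent, is polynomial in these two bounds, in $1/\varepsilon$ and in the dimension $n+k+m$. ∎

### B. A constraint system whose hard solutions look locally like its easy ones

**Lemma 1.** *From a formula of size $N$ one can build in polynomial time a system of at most $d$ constraints on $d$ bits, with $N\le d\le CN$. Each constraint reads at most 10 bits, and each bit is read at most $C$ times. The solution set $\Omega$ has a subset $F$ that can be counted and sampled uniformly in polynomial time, and the following hold.*

*(i) The uniform laws on $F$ and on $\Omega$ agree on every set of 40 bits.*

*(ii) If the formula is satisfiable, then $|\Omega|\ge2^N|F|$.*

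*(iii) Let $\mathrm{viol}(\omega)$ count the constraints violated by $\omega$. If the formula is $\theta$-unsatisfiable, then for all $\beta>0$,*
$$\sum_{\omega\in\{0,1\}^d}e^{-\beta\,\mathrm{viol}(\omega)}\le|F|\exp\big(d\,e^{-c\theta\beta}\big).$$

**Proof.** *Step 1: a quadratic system.* We work modulo 2. To each variable $x_j$ of the formula add a flag $f_j$ and a bit $y_j$, and impose
$$x_j(1+f_j)=0,\qquad y_j(1+f_j)=0 .$$
If clause $j$ has negated literals $\bar l_1,\bar l_2,\bar l_3$, add bits $a_j,a_j'$ and impose
$$a_j=f_j\bar l_1,\qquad a_j'=a_j\bar l_2,\qquad a_j'\bar l_3=0 .$$
When the equations of index $j$ hold, $f_j=0$ forces all bits of index $j$ to vanish, and $f_j=1$ forces clause $j$ to be satisfied.

Finally, impose $f_j=f_{j'}$ along the edges of a bounded-degree expander on $\{1,\dots,N\}$. This is a graph in which every set $U$ of at most $N/2$ vertices has at least $c|U|$ outgoing edges. Such graphs can be built in polynomial time (Hoory et al., 2006).

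Call the vector of all these bits $X$. Since $X_u=X_u^2$, every equation has the form $\sum_{u,u'}\alpha_{uu'}X_uX_{u'}=0$ and involves at most three bits. The vector $X=0$ is a solution. A satisfiable formula gives at least $2^N$ solutions, because $y$ is free when all flags equal 1.

Suppose the formula is $\theta$-unsatisfiable and $X$ violates $M$ equations. By expansion, all but $CM$ flags share one value. If that value is 0, then $X$ has Hamming weight $|X|\le CM$. If it is 1, at most $CM$ clauses fail, so $\theta N\le CM$. In both cases
$$|X|\le CM/\theta. \tag{4}$$

*Step 2: masking.* Replace each $X_u$ by 41 bits $X_{u,1},\dots,X_{u,41}$, its *shares*, whose sum represents $X_u$. For each equation take a $41\times41$ grid graph with one new bit per edge. At vertex $(i,j)$ require the incident edge bits to sum to the *charge* $\sum_{u,u'}\alpha_{uu'}X_{u,i}X_{u',j}$.

These vertex constraints form the system. Each reads at most four edges and six shares. The number of constraints plus the length of $X$ is at most the total number $d$ of bits.

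On a connected graph, prescribed vertex sums can be realised exactly when they add up to zero, and the number of realisations is then always the same. The charges of a grid add up to the left side of its equation. So $\Omega$ splits into fibres of equal size, one for each solution $X$. Let $F$ be the fibre over $X=0$. It can be counted and sampled by choosing shares and solving linear systems. This proves (ii).

*Step 3: proof of (i).* Give the label $i$ to each share $X_{u,i}$ and to each edge lying within row $i$ or column $i$ of a grid. Any 40 bits miss some label $i$.

Given solutions $X$ and $X'$, transform a point of the fibre over $X$ by adding $X_u+X_u'$ to $X_{u,i}$ for every $u$. In each grid this changes an even number of charges, all in row $i$ or column $i$. That row and column form a tree, so there is a unique way to restore the constraints by flipping its edges.

This is a bijection between the two fibres, and it alters only bits with label $i$. All fibres therefore have the same law on the chosen 40 bits.

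*Step 4: proof of (iii).* Group the points $\omega$ by the vector $X$ they represent and the set $W$ of constraints they violate. By the count in Step 2, each nonempty group has $|F|$ elements.

An equation violated by $X$ forces a violated vertex in its grid, so (4) gives $|X|\le C|W|/\theta$. Thus $|W|\ge c\theta(|X|+|W|)$ on nonempty groups. Summing over all $X$ and $W$ bounds the left side of (iii) by $|F|(1+e^{-c\theta\beta})^d$. ∎

### C. Proof of Theorem 2

With $\rho=n$, define
$$T(g)=\frac1n\sum_i\psi(g(s_i)),\qquad \zeta=\frac1n\log Z-\log n .$$
Then $L=n^n\exp\big(nT-n\int\varphi(g)d\mu\big)$.

**Lemma 2.** *(i) Suppose $h\in\mathcal H$ has $\|h\|^2\le n$ and $\int\varphi(h)d\mu\le1+\varphi(0)$. Then $\zeta\ge T(h)-C$, and $T(g)\ge T(h)-C$ with posterior probability at least $1-e^{-n}$.*

*(ii) Suppose a probability measure $\nu$ has density at most $e^t$, and $D=\frac1n\sum_ig(s_i)-\int g\,d\nu$ has prior variance $O(1/n)$. Then $\zeta\le t+C$, and $T(g)\le t+C\sqrt{1+t}$ with posterior probability at least $1-e^{-n}$.*

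**Proof.** (i) The Cameron–Martin formula and Jensen's inequality give $\log Z\ge\mathrm E\log L(h+g)-\|h\|^2/2$. Since $\psi$ is $b$-Lipschitz, this yields $\zeta\ge T(h)-C$. Moreover $L\le n^ne^{nT}$, so $\Pi(T\le\zeta-1)\le e^{-n}$.

(ii) Put $v=\varphi(\int g\,d\nu)$. Concavity of $\psi$ gives $T\le\log v+b|D|$. Convexity of $\varphi$ gives $\int\varphi(g)d\mu\ge e^{-t}v$. For $a\ge1$ we have $a\log v-e^{-t}v\le a(t+\log a)$. Therefore
$$\mathrm E\big[Le^{(a-1)nT}\big]\le n^ne^{an(t+\log a)}\,\mathrm Ee^{anb|D|}\le n^ne^{n(at+Ca^2)} .$$
Taking $a=1$ bounds $\zeta$.

Part (i) with $h=0$ gives $\zeta\ge-C$. Markov's inequality then yields
$$\Pi(T\ge t+u)\le\exp\big(n[t+Ca^2-(a-1)u]\big).$$
Since $t\ge0$, we may take $a=1+\sqrt{1+t}$ and $u$ a large multiple of $\sqrt{1+t}$. ∎

**Lemma 3.** *Fix $\kappa$. Suppose that in coordinates $x$ the kernel is $\sigma^2e^{-\delta^2|x-x'|^2/2}$, with $\delta\le1$.*

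*(i) Let $p$ be a polynomial of degree at most $\kappa$ whose coefficients have absolute sum $|p|$. Then $\|p\,e^{-\delta^2|x|^2/2}\|\le C|p|\delta^{-\kappa}$.*

*(ii) Let $\nu,\nu'$ be probability measures on $[-\frac14,\frac54]^d$ with the same moments up to degree $\kappa$. Then $\int g\,d(\nu-\nu')$ has prior variance at most $4\sigma^2(2d\delta^2)^{\kappa+1}$.*

**Proof.** For (i), expand the function in the features $e_\alpha=\sigma\delta^{|\alpha|}x^\alpha e^{-\delta^2|x|^2/2}/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$.

For (ii), the variance is the integral of $K$ against $(\nu-\nu')^{\otimes2}$. Expand $e^{-u}$ to order $\kappa$ in $u=\delta^2|x-x'|^2/2\le2d\delta^2$. Each resulting monomial has degree at most $\kappa$ in $x$ or in $x'$, so it integrates to zero. The remainder is at most $u^{\kappa+1}$ in absolute value. ∎

**The data.** Take an instance of $\mathrm{SAT}_\theta$ with $N$ large and $\theta\ge1/N$, and apply Lemma 1. Set $\kappa=40$. Fix a constant $\eta>0$ with $\eta d\le N/100$. Then set $B=B_0/\theta$, where $B_0$ is a large constant.

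Let $y\in\mathbb R^d$ have independent coordinates with density proportional to $e^{-By_j^2}$ on $|y_j|\le B^{-1/4}$, and condition on
$$\big|B|y|^2-d/2\big|\le\eta d .$$
For large $B_0$, each coordinate's normalising constant is at least $e^{-\eta}\sqrt{\pi/B}$. By Chebyshev's inequality, the conditioning event has probability at least $1/2$. So $y$ is easy to sample, and its density is at most $(B/\pi e)^{d/2}e^{3\eta d}$.

Use coordinates $s=\frac14\mathbf 1+rx$, where $r\le\frac12$ is chosen below, and put $\delta=r/\ell$. Let $\nu_F$ and $\nu_\Omega$ be the laws of $x=\omega+y$, with $\omega$ uniform on $F$ or on $\Omega$ respectively, and independent of $y$. Both laws lie inside $\mathcal S$. Define $t_*$ and $A$ by
$$t_*=\frac d2\log\frac{B}{\pi er^2}-\log|F|,\qquad\psi(A)=t_*-4\eta d .$$
Then $t_*\ge d$ and $A\ge1$. We will arrange that
$$\delta\le\frac1{Ad^{\kappa}},\qquad t_*=O(d\log d). \tag{5}$$
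The data are $n=\lfloor(2d\delta^2)^{-\kappa-1}\rfloor$ independent draws from $\nu_F$.

**Satisfiable formulas.** The supports of $\omega+y$ are disjoint for distinct $\omega$. So the density of $\nu_\Omega$ with respect to $\mu$ is at most
$$e^{t_*+3\eta d}|F|/|\Omega|\le e^{t_*-0.6N}.$$

By Lemma 1(i), $\nu_F$ and $\nu_\Omega$ have the same moments up to degree $\kappa$. By Lemma 3(ii), $\int g\,d(\nu_F-\nu_\Omega)$ has prior variance at most $4\sigma^2/n$.

The prior variance of $\frac1n\sum_ig(s_i)-\int g\,d\nu_F$ has mean at most $\sigma^2/n$ over the data. So, with probability at least $0.99$ over the data, Lemma 2(ii) applies with $\nu=\nu_\Omega$. Together with (5) it gives
$$\zeta\le t_*-0.55N,\qquad\Pi(T>t_*-0.55N)\le e^{-n}. \tag{6}$$

**$\theta$-unsatisfiable formulas.** For each constraint $\chi$, let $v_\chi$ be the multilinear extension of the indicator that $\chi$ is violated. Set
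$$P(x)=\sum_jx_j^2(1-x_j)^2+\sum_\chi v_\chi(x)^4,\qquad Q=(\tfrac12+2\eta)d-BP .$$
These polynomials have degree at most $\kappa$, and $|Q|\le Cd^2$ in the sense of Lemma 3.

Write any $x\in\mathbb R^d$ as $\omega+y$, with $\omega$ a nearest point of $\{0,1\}^d$. If the coordinates of $y$ read by $\chi$ have absolute value at most $u\le1$, then $|v_\chi(x)-v_\chi(\omega)|\le Cu$. Since each bit is read a bounded number of times, this has two consequences.

First, on the support of $\nu_F$ we have $P\le|y|^2(1+CB^{-1/4})$. Hence $Q\ge0$ there.

Second, $P(x)\ge c\,\mathrm{viol}(\omega)$ everywhere. Indeed, a constraint violated by $\omega$ either has $v_\chi(x)\ge\frac12$ or reads a coordinate with $|y_j|\ge c$, and $x_j^2(1-x_j)^2\ge y_j^2/4$.

Let $J(B)=\int_{-\infty}^{1/2}e^{-Bu^2(1-u)^2}du$, which is asymptotic to $\sqrt{\pi/B}$ as $B\to\infty$. Split $P=\eta P+(1-\eta)P$ and use Lemma 1(iii). For large $B_0$,
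$$\int_{\mathbb R^d}e^{-BP}dx\le J\big((1-\eta)B\big)^d\sum_\omega e^{-c\eta B\,\mathrm{viol}(\omega)}\le(\pi/B)^{d/2}|F|\,e^{2\eta d}.$$
Consequently $\int e^Qd\mu\le e^{-t_*+4\eta d}=1/\varphi(A)$.

Now define
$$p=A+Q/\psi'(A),\qquad h=p\,e^{-\delta^2|x|^2/2}.$$
This function has three properties.

* Concavity of $\psi$ gives $\varphi(p)\le\varphi(A)e^Q$. As $h\le\max(p,0)$, we get $\int\varphi(h)d\mu\le1+\varphi(0)$.
* Convexity gives $\varphi(A)\le\varphi(0)+A\varphi'(A)$, so $1/\psi'(A)\le CA$. Lemma 3(i) and (5) then give $\|h\|^2\le CA^2d^4\delta^{-2\kappa}\le n$.
* At the data, $h\ge A(1-d\delta^2)\ge A-1$. So $T(h)\ge t_*-4\eta d-b$.

Lemma 2(i) yields
$$\zeta\ge t_*-0.05N,\qquad\Pi(T<t_*-0.05N)\le e^{-n}. \tag{7}$$

**The decision.** Round the data to $O(\log(nd))$ bits, so that each $K(\cdot,s_i)$ moves by at most $n^{-1/2}$ in $\mathcal H$. This changes each $h(s_i)$ by at most 1 and the standard deviation of $D$ by at most $n^{-1/2}$. So (6) and (7) still hold.

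An evidence algorithm gives $\zeta$ to within $cd$, which is at most $N/5$ for small $c$. A sampler gives $T(g)$ to within $b$, for a draw whose law is within total variation $1/4$ of the posterior. Comparing either value with $t_*-0.3N$ decides the instance with probability above $0.6$. Repetition amplifies this probability.

*Case (a).* Take $\theta=1/N$, $\delta=d^{-\kappa-2}$ and $r=\ell\delta$. Then $A\le t_*=O(d\log d)$, so (5) holds and $n=\mathrm{poly}(N)$. A polynomial algorithm would give $\mathrm{NP}\subseteq\mathrm{BPP}$, which is equivalent to $\mathrm{NP}=\mathrm{RP}$. Since $d=O(N)$, a $2^{o(d)}\mathrm{poly}(n)$ algorithm would contradict randomised ETH.

*Case (b).* Take the constant $\theta$ of Gap-ETH and $r=\frac12$. Then $t_*=O(d)$, and the growth assumption gives $A=2^{o(d)}$. By repeated doubling, find an integer $A'\ge A$ with $A'=2^{o(d)}$. Set $\delta=1/(A'd^\kappa)$ and $\ell=1/(2\delta)$. Then (5) holds, $1\le\ell\le n$ and $n=2^{o(N)}$. A $2^{o(d)}\mathrm{poly}(n)$ algorithm would contradict randomised Gap-ETH. ∎

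### D. Proof of Theorem 3

Take a constant $\theta$ for which $\mathrm{SAT}_\theta$ is NP-hard, and an instance of large size $d=N$. Below, *negligible* means smaller than every fixed power of $1/d$.

**A polynomial with a hidden peak.** Let $v$ be the multilinear extension to $[0,1]^d$ of the number of violated clauses, and let $\bar v=\int v\,d\mu$. A $\theta$-unsatisfiable formula has $v\ge\theta d$ everywhere. So we may assume $\theta d\le\bar v\le d$, since otherwise the formula is satisfiable. Put
$$Q=\frac{\bar v-v}{\bar v-\theta d/2}.$$

If the formula is $\theta$-unsatisfiable, then $Q\le1$. If it is satisfiable, let $Y$ be the cube of side $\theta/4$ at a satisfying corner. On $Y$ we have $v\le\theta d/4$, and so $Q\ge1+\theta/4$. Its volume is $e^{-C_1d}$, where $C_1=\log(4/\theta)$.

The bounded differences inequality gives $\mu(|Q|\ge u)\le2e^{-2c_1du^2}$ for a constant $c_1>0$. Fix an odd $j\ge3$ with $c_1(1+\theta/4)^j\ge C_1+2$. Let $G_0=c_1dQ^j$, which has degree at most $\kappa=3j$.

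The set $\mathcal S_0=\{|Q|\le d^{-2/5}\}$ has a complement of negligible measure. We have $G_0=o(1)$ on $\mathcal S_0$, and $G_0=O(d)$ everywhere. Let $p$ be the density proportional to $\exp(G_0\mathbf 1_{\mathcal S_0})$. It equals $1+o(1)$ uniformly and can be sampled by rejection. Let $G$ be $G_0$ minus the logarithm of the normalising constant, so that $\log p=G$ on $\mathcal S_0$.

Set $\gamma=d^{-2\kappa}$, $\delta=1/\ell=d^{-C_2}$ and $n=\delta^{-2\kappa-1}$, where $C_2$ is a large integer. None of the polynomials written $\mathrm{poly}(d)$ below depends on $C_2$. Draw $n$ points from $p$ and put
$$\zeta_0=\frac1n\sum_iG(s_i)-1 .$$

**$\theta$-unsatisfiable formulas.** Here $G_0\le c_1dQ^2$. Integrating the tail bound shows that $\int e^Gd\mu$ exceeds 1 by at most a negligible amount.

Let $h=Ge^{-\delta^2|s|^2/2}$, so that $|h-G|\le\mathrm{poly}(d)\delta^2$ pointwise. Using the features of Lemma 3, consider the law of
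$$h+\delta\xi_0e_0+\sum_{\alpha\ne0}\xi_\alpha e_\alpha .$$
Its pointwise variance is at most $\sigma^2(d+1)\delta^2$. Its divergence from the prior is at most $\mathrm{poly}(d)\delta^{-2\kappa}+\log(1/\delta)\le\mathrm{poly}(d)\,\delta n$.

By Jensen's inequality, $\log Z$ is at least the expected log-likelihood under this law minus that divergence. So $\zeta\ge\zeta_0-\mathrm{poly}(d)\delta$ up to a negligible term. For large $C_2$,
$$\zeta\ge\zeta_0-\gamma .$$

**Satisfiable formulas.** Choose the polynomial $w$ of degree at most $\kappa$ for which
$$\tilde p=p+w+\gamma\mathbf 1_Y/\mu(Y)$$
has the same moments as the data up to degree $\kappa$.

There are $O(d^\kappa)$ orthonormal Legendre products of degree at most $\kappa$, each bounded by a constant. Expanding $w$ in them shows that, with probability at least $0.99$,
$$\sup|w|\le Cd^\kappa(\gamma+n^{-1/2})\le C\sqrt\gamma .$$
Fine enough rounding of the data preserves this bound. In particular $\tilde p$ is a probability density.

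Let $\Phi(u)=u\log u-u$. Pointwise, $e^g\ge g\tilde p-\Phi(\tilde p)$. Taking the Gaussian expectation of the resulting bound on $L$, and using Lemma 3(ii), we get
$$\zeta\le\int\Phi(\tilde p)\,d\mu+2n\sigma^2(2d\delta^2)^{\kappa+1}\le\int\Phi(\tilde p)\,d\mu+\gamma .$$

Since $\Phi'=\log$, the term supported on $Y$ adds at most $\gamma(C_1d+1)$ to the integral. A second-order expansion in $w$ then gives
$$\int\Phi(\tilde p)\,d\mu\le\int(p+w)\log p\,d\mu-1+C\gamma+\gamma(C_1d+1).$$

Replacing $\log p$ by $G$ has a negligible effect. Because $G$ has degree at most $\kappa$, moment matching gives
$$\int(p+w)G\,d\mu-1=\zeta_0-\frac{\gamma}{\mu(Y)}\int_YG\,d\mu\le\zeta_0-\gamma\big((C_1+2)d-1\big).$$
Hence $\zeta\le\zeta_0-\gamma d$ for large $d$.

**The decision.** The normalising constant of $p$ is the integral of a function close to 1. Plain Monte Carlo therefore finds $\zeta_0$ to within $\gamma$ in polynomial time, with probability at least $0.99$. An error of $\sqrt n$ in $\log Z$ is an error of at most $\gamma$ in $\zeta$. Comparing $\zeta$ with $\zeta_0-\gamma d/2$ decides the instance with probability above $0.6$, and so $\mathrm{NP}=\mathrm{RP}$. ∎
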